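# How Much Graph Refinement Does Online Multi-Kernel Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-aided online multi-kernel learning evaluates only the out-neighbors of one node of a feedback graph per time instant, and it may refine the graph as losses are observed. This paper asks how much refinement is needed. Consider $N$ kernels, out-degree at most $M$, and a learner that may refine its graph $R$ times and append $B$ edges in total. For $N/M\ge\max\{6,\ln^2M\}$ and horizon $T\ge N$, the minimax regret is shown to be

$$
\Theta\left(\sqrt{\frac{NT}{M}\Big(1+\frac{\ln M}{R+1}+\ln\Lambda\Big)}\right),\qquad \Lambda=\min\{M,\max\{1,N/B\}\}.
$$

Hence no fixed graph beats disjoint cliques by more than a constant, and refinement is worth a factor of order $\sqrt{\ln M}$. To gain this factor, order $\ln M$ refinements and order $N$ new edges are necessary and sufficient, however long the horizon is.

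## 1 Introduction

Online multi-kernel learning (MKL) fits a function to a data stream while competing with the best of $N$ kernels. Random features (Rahimi and Recht, 2007) make a single kernel cheap to update, but a large dictionary remains expensive. Ghari and Shen (2021) therefore place the kernels on a feedback graph and evaluate one out-neighborhood at a time. Their algorithm SFG-MKL uses a fixed similarity graph of out-degree $M$, with a stated regret of $\mathcal O(T^{3/4})$. Their algorithm SFG-MKL-R refines the graph at every time instant and attains $\mathcal O(\sqrt T)$, but its out-degree can reach $N$.

In most work on feedback graphs (Mannor and Shamir, 2011; Alon et al., 2015), the environment supplies the graph. Here the learner builds and edits it, which raises a different question. *If the out-degree must stay at most $M$, what does refinement gain over the best fixed graph, and how many refinements and edges does the gain require?*

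Earlier results concern the two extremes. If any $M$ experts can be queried at each time, Seldin et al. (2014) prove the bounds $\mathcal O(\sqrt{(N/M)T\ln N})$ and $\Omega(\sqrt{NT/M})$. Li et al. (2024) use the same sampling scheme for trained models such as kernels, with bounds that also carry logarithmic factors. For one particular fixed graph, the union of disjoint $M$-cliques, Chen et al. (2023) show that the minimax regret is $\Theta(\sqrt{(N/M)T\ln(M+1)})$; see also Eldowa et al. (2023). These results do not decide whether a better fixed graph, or a few refinements, can remove the logarithm.

This paper determines the trade-off up to absolute constants. Section 3 develops an algorithm that occasionally promotes promising kernels to new neighborhoods. Section 4 gives a matching lower bound, which allows any initial graph and refinements whose times and contents depend on the data.

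## 2 Preliminaries

The samples $(\mathbf x_t,y_t)_{t=1}^T$ are fixed in advance and unknown to the learner. Kernel $i\in[N]$ is represented by a feature map $\mathbf z_i:\mathbb R^d\to\mathbb R^{2D}$, such as its random Fourier features. Write $\mathcal L_{i,t}(\boldsymbol\theta)=\mathcal L(\boldsymbol\theta^\top\mathbf z_i(\mathbf x_t),y_t)$. Two assumptions are made.

**(as1)** The loss $\mathcal L(\cdot,y)$ is convex.

**(as2)** For $\|\boldsymbol\theta\|\le1$, the function $\mathcal L_{i,t}$ takes values in $[0,1]$ and has subgradients of norm at most $1$.

Other bounds reduce to these by rescaling.

At time $t$, the learner uses its past observations to choose a directed graph $\mathcal G_t=([N],\mathcal E_t)$ and a node $I_t$. The graph contains all self-loops and has out-degree at most $M\le N$. Let $\mathbb S_t$ be the out-neighborhood of $I_t$. The learner receives $\mathbf z_i(\mathbf x_t)$ for $i\in\mathbb S_t$, makes any prediction $\hat y_t$, and then sees $y_t$. It has no other access to $\mathbf x_t$. Its regret is

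$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\min_{i\in[N],\,\|\boldsymbol\theta\|\le1}\sum_{t=1}^T\mathcal L_{i,t}(\boldsymbol\theta).
$$

The error of approximating a kernel by its features does not depend on the graph and is not included.

A *refinement* is a time $t\ge2$ with $\mathcal G_t\ne\mathcal G_{t-1}$. It *appends* the edges in $\mathcal E_t\setminus\mathcal E_{t-1}$, and it may delete any number of edges. An *$(R,B)$-learner* makes at most $R$ refinements and appends at most $B$ edges on every run. Throughout,

$$
K=\frac NM,\qquad \Lambda=\min\Big\{M,\max\Big\{1,\frac NB\Big\}\Big\},\qquad \Gamma=1+\frac{\ln M}{R+1}+\ln\Lambda,
$$

with $\Lambda=M$ if $B=0$. The horizon is known and satisfies $T\ge N$.

## 3 Online Multi-Kernel Learning with Few Refinements

This section presents the Promotion Feedback Graph algorithm, PFG-MKL. A kernel that outperforms its neighbors is moved to a neighborhood with a larger initial weight. While it waits for the next refinement, it is protected by a high learning rate. The logarithm of $M$ is then paid only over the waiting time.

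### 3.1 Feedback Graph Construction

Set

$$
J=\min\{R+1,\lfloor\sqrt K\rfloor\},\qquad \tau=\lceil T/J\rceil,\qquad \bar k=\lceil\log_4J\rceil,
$$

$$
\Gamma_J=1+\frac{\ln M}{J}+\ln\Lambda,\qquad H=108\sqrt{KT\Gamma_J}.
$$

Time is cut into at most $J$ *periods* of length at most $\tau$.

The graph is described by *groups*. A group $g$ is a set of kernels with a *level* $k(g)\in\{0,\dots,\bar k\}$ and a node of its own, called its *hub*. The hub has an edge to every member. Nodes that are not hubs have only their self-loops.

Initially the dictionary is partitioned into $\lceil K\rceil$ groups of level $0$ and size at most $M$, each with one of its members as hub. Any partition will do, including one based on kernel similarity.

The *home* of a kernel is the group of highest level that contains it. Section 3.2 specifies when a group *flags* a member. At the end of each period but the last, every kernel flagged by its home during that period is promoted by one level. The kernels promoted to a given level are split into as few new groups of size at most $M-1$ as possible, and each new group gets an unused node as hub. Old groups keep their members and continue to run.

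### 3.2 Kernel Selection

Each group passes through *stages* $j=0,1,\dots$. A group of level $k$ in stage $j$ uses the parameters

$$
Z_{k,j}=2^{j-k}H,\qquad q_{k,j}=\frac{4^{k-j}}{11K},\qquad b_{k,j}=(j+1)2^jc_kH,
$$

and a flag threshold $A_{k,j}$, where

$$
(c_k,A_{k,j})=\begin{cases}(2^{-k},\ 2^{j+5}\Lambda),&k<\bar k,\\ (1,\ 2M),&k=\bar k.\end{cases}
$$

Its learning rates have the form

$$
\eta(\bar w,m)=\min\Big\{\tfrac12,\sqrt{\ln\bar w/(q_{k,j}m)}\Big\}.
$$

**Within a group.** When a stage of $g$ starts, every member $i$ is given $\boldsymbol\theta_{g,i}=\mathbf 0$, weight $w_{g,i}=1$ and rate $\eta_{g,i}=\eta(2A_{k,j},T)$. Let $\pi_{g,i}\propto\eta_{g,i}w_{g,i}$ be a probability vector on $g$. The prediction of the group and its average loss are

$$
\sum_{i\in g}\pi_{g,i}\boldsymbol\theta_{g,i}^\top\mathbf z_i(\mathbf x_t),\qquad \ell_{g,t}=\sum_{i\in g}\pi_{g,i}\mathcal L_{i,t}(\boldsymbol\theta_{g,i}).\tag{1}
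$$

When the group *trains*, each weight is updated as

$$
w_{g,i}\leftarrow w_{g,i}\big(1+\eta_{g,i}(\ell_{g,t}-\mathcal L_{i,t}(\boldsymbol\theta_{g,i}))\big).\tag{2}
$$

Each $\boldsymbol\theta_{g,i}$ then takes a subgradient step of size $(q_{k,j}T)^{-1/2}$ and is projected onto the unit ball. Finally, a member not yet flagged in this stage is flagged if $w_{g,i}\ge A_{k,j}$. Its weight is reset to $1$ and its rate becomes $\eta(2M,\tau)$.

**Across groups.** Each group has an offset $a_g>0$, equal to $2^{-k(g)}H$ at its creation. A group $g_t$ is drawn with probabilities

$$
p_{g,t}=a_g^{-2}/U_t,\qquad U_t=\sum_ga_g^{-2}.\tag{3}
$$

Let $\hat\ell_{g,t}=\ell_{g,t}\mathbf 1_{g=g_t}/p_{g,t}$. There is a unique $\mu_t<\min_g(a_g+\hat\ell_{g,t})$ such that

$$
a_g':=a_g+\hat\ell_{g,t}-\mu_t\quad\text{satisfies}\quad\sum_g(a'_g)^{-2}=K/H^2.\tag{4}
$$

The new offset is $\min\{a'_g,Z_{k,j}\}$, and the amount $(a'_g-Z_{k,j})_+$ cut off is called a *credit*. Once its credits in the current stage total at least $b_{k,j}$, the group starts stage $j+1$.

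> **Algorithm 1: PFG-MKL**
>
> Create the groups of level $0$. For $t=1,\dots,T$:
> 1. Draw $g_t$ by (3), and let $I_t$ be its hub.
> 2. Predict by (1) with $g=g_t$, and observe $y_t$.
> 3. With probability $\min\{1,q_{k,j}/p_{g_t,t}\}$, train $g_t$, where $k$ and $j$ are its level and stage.
> 4. Update the offsets and stages of all groups using (4).
> 5. If a period ends and $t<T$, promote the flagged kernels.

**Lemma 1.** *The following hold on every run.*

*(a) At most $4K$ groups are created, and $\sum_g4^{k(g)}\le10K$.*

*(b) PFG-MKL is an $(R,B)$-learner with out-degree at most $M$.*

*(c) $K/H^2\le U_t\le11K/H^2$, and a group of level $k$ in stage $j$ has $p_{g,t}\ge q_{k,j}$.*

*Proof.* By the definition of $\pi_{g,i}$, update (2) preserves $\sum_iw_{g,i}$, and it keeps the weights positive. Thus no weight exceeds $M$. In particular, no flag is raised at level $\bar k$, or if $M<32$, or if $\Lambda=M$.

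A flag in stage $j$ lowers the total weight by at least $2^{j+4}\Lambda$. Summing over stages, a group $g$ raises at most $|g|/(8\Lambda)$ flags. Hence the number of kernels that ever reach level $k$ satisfies $N_k\le N(8\Lambda)^{-k}$.

There are at most $2K$ groups of level $0$, and at most $2K8^{-k}+J$ groups of each level $k\ge1$. Since $\bar k\le J$, $4^{\bar k}\le4J$ and $J^2\le K$, the number of groups is at most $16K/7+J^2\le4K$. Likewise, $\sum_g4^{k(g)}\le4K+16J^2/3\le10K$. This proves (a).

New hubs are needed only if $M\ge32$, and then $4K\le N$, so unused nodes are available. There are at most $J-1\le R$ refinements. No edge is appended if $\Lambda=M$. Otherwise $\Lambda\ge N/B$, and at most $\sum_{k\ge1}N_k\le N/(7\Lambda)\le B$ edges are appended. This proves (b).

Finally, $U_1=\lceil K\rceil/H^2$. For $t\ge2$, $U_t$ arises from the sum in (4) by cutting offsets and creating groups. This adds between $0$ and $4^{k(g)}/H^2$ for each $g$, so (a) gives the bounds on $U_t$. The bound on $p_{g,t}$ follows from $a_g\le Z_{k,j}$. ∎

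By (c), conditionally on the past, each group trains with probability exactly $q_{k,j}$.

### 3.3 Regret Analysis

**Theorem 2.** *Under (as1) and (as2), for all $T\ge N\ge M\ge1$, PFG-MKL satisfies*

$$
\mathrm{Reg}_T\le74H=\mathcal O\left(\sqrt{KT\Big(\Gamma+\frac{\ln M}{\sqrt K}\Big)}\right).
$$

*Proof.* See Appendix A. ∎

Several ingredients of the algorithm are known. Two layers of weights appear in Ghari and Shen (2021) and Chen et al. (2023). Update (2) is Prod with multiple learning rates (Gaillard et al., 2014), and (3)–(4) form the INF update (Audibert and Bubeck, 2009). Paying for restarts of undersampled learners by negative regret is an idea of Agarwal et al. (2017). The new ingredient is the rule for flagging and promotion.

**Computational Complexity.** A time instant costs $\mathcal O(dDM)$ operations for the kernels, with resets performed lazily. It also requires solving the monotone scalar equation (4), which has at most $4K$ terms. The groups have at most $8N/7$ members in total, so the memory is $\mathcal O(dDN)$.

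## 4 The Limits of Graph Refinement

The lower bound hides one slightly informative kernel among uninformative ones. When neighborhoods overlap, the learner can adaptively steer its evaluations toward kernels that look promising. The next lemma shows that this does not help, even if the learner knows all observations in advance. A fixed graph offers too few essentially different ways to allocate evaluations.

**Lemma 3.** *There is an absolute constant $\lambda_0\ge e$ with the following property. Let $\lambda_0\le\lambda\le M\le N/6$, and let $S_1,\dots,S_N\subseteq[N]$ have size at most $M$. Let $m$ be a positive integer with $\epsilon:=\sqrt{K\ln\lambda/(8m)}<1$. For independent uniform signs $\zeta_{i,l}$, put*

$$
\Pi_i(n)=\prod_{l=1}^n(1+\epsilon\zeta_{i,l}).
$$

*With probability at least $3/4$, the following holds simultaneously for all $v_1,\dots,v_m\in[N]$ and all $X\subseteq[N]$ with $|X|\le N/\lambda$. The counts $n_i=|\{t:i\in S_{v_t}\}|$ satisfy*

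$$
\sum_{i\notin X,\ n_i\le m/2}\Pi_i(n_i)\ge\frac N{12}.
$$

*Proof.* See Appendix B. ∎

Here $\Pi_i$ is the likelihood ratio for kernel $i$ being the informative one, and $X$ absorbs the kernels that receive new edges.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $T\ge N\ge6M$. There are $N$ bounded, standardized, shift-invariant kernels and a loss on which every $(R,B)$-learner suffers*

$$
\mathrm{Reg}_T\ge c\sqrt{KT\Gamma}
$$

*for some data sequence with $\|\mathbf x_t\|\le1$ satisfying (as1) and (as2).*

*Proof.* See Appendix C. ∎

The two theorems together answer the question of Section 1.

**Corollary 5.** *Let $T\ge N\ge6M$, and suppose that $K\ge\ln^2M$ or $K\ge(R+1)^2$. The minimax regret of $(R,B)$-learners, in the worst case over dictionaries and losses, is $\Theta(\sqrt{KT\Gamma})$.*

*Proof.* In the first case $\Gamma_J\le\Gamma+2$, and in the second $\Gamma_J=\Gamma$. ∎

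Table 1 lists some consequences. Its last two rows show that frequent refinement cannot make up for a shortage of edges.

**Table 1.** Order of the minimax regret for large $M$ and $K\ge\ln^2M$.

| Refinements $R$ | Appended edges $B$ | Minimax regret |
|---|---|---|
| $0$ | $0$ | $\sqrt{KT\ln M}$ |
| $1\le R\le\ln M$ | $N$ or more | $\sqrt{KT\ln(M)/R}$ |
| $\ln M$ or more | $N$ or more | $\sqrt{KT}$ |
| unlimited | $N/\ln M$ | $\sqrt{KT\ln\ln M}$ |
| unlimited | $N/\sqrt M$ | $\sqrt{KT\ln M}$ |

**Comparison with SFG-MKL-R (Ghari and Shen, 2021).** After tuning, the bound for SFG-MKL-R is of order $\sqrt{NT\ln N}$, apart from the feature approximation error. It allows a refinement at every time instant and out-degree up to $N$. For $K\ge\ln^2M$, PFG-MKL attains $\mathcal O(\sqrt{NT/M})$ with $\lceil\ln M\rceil$ refinements, at most $N/7$ new edges and out-degree $M$. In this range it also improves on the bound of Seldin et al. (2014) by $\sqrt{\ln N}$, although it must train its experts.

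**Comparison with Bounds for Fixed Graphs.** The independence-number bound (Alon et al., 2015), combined with Turán's theorem, gives $\Omega(\sqrt{KT})$ for every graph of out-degree $M$. The logarithmic improvement of Chen et al. (2023) needs vertex sets with no edges between them. Appendix C shows that in the classical bandit problem, *every* graph with self-loops and out-degree at most $M\le N/6$ forces regret $\Omega(\sqrt{KT\ln(eM)})$. Disjoint cliques are therefore optimal up to a constant.

## 5 Conclusion

This paper determined how the regret of graph-aided online MKL depends on the number of refinements and the number of appended edges. A fixed graph already permits $\sqrt T$ regret. Refinement removes a factor $\sqrt{\ln M}$ that no fixed graph avoids, and the amount of refinement needed does not grow with $T$.

The results are theoretical, and the constants were not optimized. Tightness is not established when $K<\min\{\ln^2M,(R+1)^2\}$. The lower bound concerns the worst dictionary, so it does not exclude gains on dictionaries of very similar kernels. Eldowa et al. (2026) obtain such gains for bandits with similar actions.

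## Appendix A: Proof of Theorem 2

Two intermediate lemmas treat the two layers of the algorithm. Write $\mathbb E_t$ for the expectation given everything before time $t$.

**Lemma 6.** $\mathbb E\sum_t(\ell_{g_t,t}-\mu_t)\le71H$.

*Proof.* Put $\bar U=K/H^2$. At time $t$, let $\Phi_t=\sum_ga_g^{-1}$ and $\Phi'_t=\sum_g(a'_g)^{-1}$. By (4), $\mu_t$ minimizes the convex function

$$
\mu\mapsto\sum_g(a_g+\hat\ell_{g,t}-\mu)^{-1}-\bar U\mu,\qquad \mu<\min_g(a_g+\hat\ell_{g,t}).
$$

Compare with $\mu=0$, and use $(a+x)^{-1}\le a^{-1}-xa^{-2}+x^2a^{-3}$ for $x\ge0$. This gives

$$
\Phi'_t-\bar U\mu_t\le\Phi_t-U_t\ell_{g_t,t}+\sum_g\hat\ell_{g,t}^2a_g^{-3}.
$$

Since $U_t\ge\bar U$ and $\ell_{g_t,t}\ge0$,

$$
\ell_{g_t,t}-\mu_t\le\frac{\Phi_t-\Phi'_t}{\bar U}+\frac1{\bar U}\sum_g\hat\ell_{g,t}^2a_g^{-3}.\tag{5}
$$

We have $\mathbb E_t\hat\ell_{g,t}^2\le1/p_{g,t}=U_ta_g^2$. By the Cauchy–Schwarz inequality and Lemma 1, the last term of (5) therefore has conditional mean at most

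$$
\frac{U_t}{\bar U}\sum_ga_g^{-1}\le11\sqrt{4KU_t}\le\frac{73K}H.
$$

With $\Phi'_0=0$, we have $\sum_t(\Phi_t-\Phi'_t)\le\sum_t(\Phi_t-\Phi'_{t-1})$. The right side is the total increase of $\sum_ga_g^{-1}$ caused by creating groups and cutting offsets.

Consider a group of level $k$. Its creation contributes $2^k/H$. A credit of size $x$ in stage $j$ contributes at most $\min\{xZ_{k,j}^{-2},Z_{k,j}^{-1}\}$. The credits of a stage, other than its last one, total less than $b_{k,j}$. Thus stage $j$ contributes at most

$$
b_{k,j}Z_{k,j}^{-2}+Z_{k,j}^{-1}\le(j+2)2^{-j}4^k/H.
$$

Since $\sum_{j\ge0}(j+2)2^{-j}=6$, the group contributes at most $7\cdot4^k/H$. By Lemma 1(a), all groups together contribute at most $70K/H$. Summing (5) gives the bound $70H+73KT/H\le71H$. ∎

Fix a comparator $(i,\boldsymbol\theta)$ with $\|\boldsymbol\theta\|\le1$, and let $h_t$ be the home of kernel $i$ at time $t$. Let $\mathcal T_{k,j}$ be the set of times at which $h_t$ has level $k$ and is in stage $j$.

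Kernel $i$ belongs to at most one group of each level. That group is its home from the group's creation until the next promotion of $i$. Hence $\mathcal T_{k,j}$, if nonempty, is an interval that begins when the stage begins. Whether $t\in\mathcal T_{k,j}$ is determined before time $t$.

**Lemma 7.** *For all $k$ and $j$,*

$$
\mathbb E\sum_{t\in\mathcal T_{k,j}}\big(\ell_{h_t,t}-\mathcal L_{i,t}(\boldsymbol\theta)\big)\le\frac{b_{k,j}}4\,\mathbb P(\mathcal T_{k,j}\ne\emptyset).
$$

*Proof.* Write $\mathcal T=\mathcal T_{k,j}$, $q=q_{k,j}$ and $f_t=\mathcal L_{i,t}(\boldsymbol\theta_{h_t,i})$. Let $\sigma_t$ indicate that $h_t$ trains at time $t$. On $\{t\in\mathcal T\}$ we have $\mathbb E_t\sigma_t=q$, while $f_t$ and $\ell_{h_t,t}$ do not depend on the randomness of time $t$.

The standard bound for projected subgradient descent, applied to the training times, is

$$
\sum_{t\in\mathcal T}\sigma_t(f_t-\mathcal L_{i,t}(\boldsymbol\theta))\le\frac{\sqrt{qT}}2\mathbf 1_{\mathcal T\ne\emptyset}+\frac1{2\sqrt{qT}}\sum_{t\in\mathcal T}\sigma_t.
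$$

Taking expectations and dividing by $q$ yields

$$
\mathbb E\sum_{t\in\mathcal T}(f_t-\mathcal L_{i,t}(\boldsymbol\theta))\le\sqrt{T/q}\ \mathbb P(\mathcal T\ne\emptyset).\tag{6}
$$

Next let $r_t=\ell_{h_t,t}-f_t\in[-1,1]$. Consider an interval $\mathcal I\subseteq\mathcal T$ of length at most $m$, for which $\{t\in\mathcal I\}$ is determined before time $t$. Suppose that on $\mathcal I$ the weight of $i$ starts at $1$, evolves by (2) with rate $\eta=\eta(\bar w,m)$, and never exceeds $\bar w$. We claim that

$$
\mathbb E\sum_{t\in\mathcal I}r_t\le2\sqrt{m\ln(\bar w)/q}\ \mathbb P(\mathcal T\ne\emptyset).\tag{7}
$$

If $\eta=1/2$, then $qm\le4\ln\bar w$, and (7) follows from $\sum_{t\in\mathcal I}r_t\le m$. Otherwise, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$
\sum_{t\in\mathcal I}\sigma_tr_t\le\frac{\ln\bar w}\eta\mathbf 1_{\mathcal I\ne\emptyset}+\eta\sum_{t\in\mathcal I}\sigma_t.
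$$

Taking expectations and dividing by $q$ proves (7).

Split $\mathcal T$ just after the time at which $i$ is flagged, if there is one. On the first part, (7) applies with $(\bar w,m)=(2A_{k,j},T)$, because an update multiplies the weight by at most $3/2$. The second part ends no later than the current period, because then either $i$ is promoted or the horizon is reached. On this part, (7) applies with $(\bar w,m)=(2M,\tau)$.

For $k<\bar k$, use $\ln(2A_{k,j})\le4.2(j+1)\Gamma_J$ and $\tau\le2T/J$. The coefficients of $\mathbb P(\mathcal T\ne\emptyset)$ in (6) and (7) add up to

$$
\sqrt{\frac Tq}\Big(1+2\sqrt{\ln(2A_{k,j})}+2\sqrt{\tfrac\tau T\ln(2M)}\Big)\le8(j+1)2^{j-k}\sqrt{11KT\Gamma_J}\le\frac{b_{k,j}}4.
$$

For $k=\bar k$, the second part is empty. Since $\ln(4M)\le2J\Gamma_J$ and $\sqrt J\le2^{\bar k}$, the coefficients add up to

$$
\sqrt{T/q}\,\big(1+2\sqrt{\ln(4M)}\big)\le4\cdot2^j\sqrt{11KT\Gamma_J}\le b_{\bar k,j}/4.\qquad∎
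$$

We now combine the lemmas. By convexity, $\mathcal L(\hat y_t,y_t)\le\ell_{g_t,t}$. Also, $\mathbb E_t\hat\ell_{h_t,t}=\ell_{h_t,t}$. The regret against $(i,\boldsymbol\theta)$ is therefore at most

$$
\mathbb E\sum_t(\ell_{g_t,t}-\mu_t)+\mathbb E\sum_t(\mu_t-\hat\ell_{h_t,t})+\mathbb E\sum_t(\ell_{h_t,t}-\mathcal L_{i,t}(\boldsymbol\theta)).\tag{8}
$$

The offset of a level-$k$ home starts at $2^{-k}H$ and stays positive. At each time it changes by $\hat\ell_{h_t,t}-\mu_t$ minus the credit. If $j\ge1$ and $\mathcal T_{k,j}\ne\emptyset$, then this group collected credits of at least $b_{k,j-1}$ in stage $j-1$, while it was the home. Hence, on every run,

$$
\sum_{t:\,k(h_t)=k}(\mu_t-\hat\ell_{h_t,t})\le2^{-k}H-\sum_{j\ge1}b_{k,j-1}\mathbf 1_{\mathcal T_{k,j}\ne\emptyset}.
$$

Since $b_{k,j}/4\le b_{k,j-1}$, these credits cancel the bounds of Lemma 7 for all $j\ge1$. Thus (8) is at most

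$$
71H+\sum_{k=0}^{\bar k}\Big(2^{-k}+\frac{c_k}4\Big)H\le74H.
$$

Finally, $\lfloor\sqrt K\rfloor\ge\sqrt K/2$ gives $\Gamma_J\le\Gamma+2\ln M/\sqrt K$. ∎

## Appendix B: Proof of Lemma 3

Set

$$
\gamma=\frac1{40\epsilon^2}=\frac m{5K\ln\lambda},\qquad s=\Big\lceil\frac N{\sqrt\lambda}\Big\rceil,\qquad\delta=\frac{26\ln^2\lambda}{\sqrt\lambda}.
$$

Take $\lambda_0$ large enough that $\delta\le1/6$ for all $\lambda\ge\lambda_0$. Note that $\gamma\le m/K$.

**Step 1: there are few allocations.** We use Maurey's sampling argument (Pisier, 1981). A multiset $\{u_1,\dots,u_s\}$ of indices defines the vector

$$
\tilde{\mathbf n}=\frac ms\sum_{l=1}^s\mathbf 1_{S_{u_l}}.
$$

Given $v_1,\dots,v_m$, draw the $u_l$ independently and uniformly from this list. Then $\tilde{\mathbf n}$ has mean $\mathbf n=(n_i)_i$, and $\mathbb E\|\tilde{\mathbf n}-\mathbf n\|^2\le m^2M/s$. For some multiset, the number of $i$ with $|\tilde n_i-n_i|>\gamma$ is therefore at most

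$$
\frac{m^2M}{s\gamma^2}=\frac{25N^2\ln^2\lambda}{Ms}\le\frac{25N\ln^2\lambda}{\sqrt\lambda}.
$$

Let $Y$ consist of these indices together with $X$, so that $|Y|\le\delta N$.

There are at most $\binom{N+s-1}s\le(2e\sqrt\lambda)^{2N/\sqrt\lambda}$ multisets, and at most $(e/\delta)^{\delta N}$ subsets of $[N]$ of size at most $\delta N$. For large $\lambda_0$, the number of pairs $(\tilde{\mathbf n},Y)$ is thus at most

$$
\exp\big(27N\lambda^{-1/2}\ln^3\lambda\big).\tag{9}
$$

**Step 2: one allocation.** Fix such a pair, and let

$$
Q=\{i\notin Y:\tilde n_i\le2m/K\}.
$$

Since $\sum_i\tilde n_i\le Nm/K$, we have $|Q|\ge N/2-\delta N\ge N/3$.

For $i\in Q$, put $\alpha_i=\max\{0,\lceil\tilde n_i-\gamma\rceil\}$ and $\beta=\lfloor2\gamma\rfloor$, and define

$$
V_i=\min_{\alpha_i\le n\le\alpha_i+\beta}\Pi_i(n).
$$

This range contains every nonnegative integer within $\gamma$ of $\tilde n_i$. The variables $V_i$ are independent and nonnegative.

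The process $\Pi_i$ is a martingale with mean $1$ and $\mathbb E\Pi_i(n)^2=(1+\epsilon^2)^n$. Factoring out $\Pi_i(\alpha_i)$ and applying Doob's $L^2$ inequality gives

$$
\mathbb EV_i=\mathbb E\min_{0\le n\le\beta}\Pi_i(n)\ge1-2\sqrt{(1+\epsilon^2)^\beta-1}\ge1-2\sqrt{e^{1/20}-1}\ge\frac12.
$$

Moreover, $\alpha_i\le2m/K+1$, so

$$
\mathbb EV_i^2\le(1+\epsilon^2)^{\alpha_i}\le2e^{2\epsilon^2m/K}=2\lambda^{1/4}.
$$

For independent nonnegative variables and $x>0$, Maurer (2003) shows that

$$
\mathbb P\Big(\sum_iV_i\le\sum_i\mathbb EV_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EV_i^2}\Big).
$$

Since $\sum_{i\in Q}\mathbb EV_i\ge N/6$, it follows that

$$
\mathbb P\Big(\sum_{i\in Q}V_i\le\frac N{12}\Big)\le\exp\Big(-\frac N{576\lambda^{1/4}}\Big).\tag{10}
$$

**Step 3: all allocations.** We have $N\ge\lambda$, and $\lambda^{-1/4}\ln^3\lambda\to0$. For large $\lambda_0$, the product of (9) and the right side of (10) is therefore at most $1/4$. With probability at least $3/4$, then, $\sum_{i\in Q}V_i\ge N/12$ for every pair.

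On this event, take any $v_1,\dots,v_m$ and $X$, and the pair assigned to them in Step 1. Every $i\in Q$ satisfies $i\notin X$, $\Pi_i(n_i)\ge V_i$ and $n_i\le2m/K+\gamma\le3m/K\le m/2$. Summing over $Q$ proves the lemma. ∎

## Appendix C: Proof of Theorem 4

**The instance.** Let $d=N$ and $\omega=\pi\sqrt N/2$. Take the kernels $\kappa_i(\boldsymbol\rho)=\cos(\omega\rho_i)$, whose exact Fourier features are $\mathbf z_i(\mathbf x)=[\sin\omega x_i,\cos\omega x_i]^\top$. The data have the form

$$
y_t\in\{\pm1\},\qquad\mathbf x_t=y_t\boldsymbol\xi_t/\sqrt N,\qquad\boldsymbol\xi_t\in\{\pm1\}^N.
$$

Then $\|\mathbf x_t\|=1$ and $\mathbf z_i(\mathbf x_t)=[y_t\xi_{i,t},0]^\top$. The loss $\mathcal L(\hat y,y)=|\hat y-y|/2$ satisfies (as1) and (as2). Clipping a prediction to $[-1,1]$ cannot increase its loss. We may therefore assume that $|\hat y_t|\le1$, so that the loss equals $(1-y_t\hat y_t)/2$.

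Under $\mathbb P_0$, all $y_t$ and $\xi_{i,t}$ are independent uniform signs. Given a time interval $W$ of length $m$ and a number $\epsilon\in(0,1)$, let $\mathbb P_i$ be the same law except that $\xi_{i,t}$ has mean $\epsilon$ for $t\in W$. Let $\nu_i$ be the number of times $t\in W$ with $i\in\mathbb S_t$.

Under $\mathbb P_i$, condition on what the learner knows when it predicts at time $t$. The conditional mean of $y_t$ has absolute value $\epsilon$ if $t\in W$ and $i\in\mathbb S_t$, and it is $0$ otherwise. The learner's expected loss is thus at least $(T-\epsilon\mathbb E_i\nu_i)/2$. Kernel $i$ with $\boldsymbol\theta=[1,0]^\top$ has expected loss $(T-\epsilon m)/2$. Hence some fixed data sequence gives

$$
\mathrm{Reg}_T\ge\frac\epsilon2\,(m-\mathbb E_i\nu_i).\tag{11}
$$

**Lemma 8.** *Let $\lambda_0\le\lambda\le M$, and let $W$ be an interval of length $m>K\ln\lambda/8$. Suppose that under $\mathbb P_0$, with probability at least $1/2$, the learner appends at most $N/\lambda$ edges during $W$. Then some data sequence gives*

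$$
\mathrm{Reg}_T\ge\frac1{192}\sqrt{Km\ln(\lambda)/8}.
$$

*Proof.* Choose $\epsilon$ as in Lemma 3. Let $S_1,\dots,S_N$ be the out-neighborhoods at the first time of $W$. They are determined by the learner's random seed and its observations before $W$.

Consider the transcript consisting of the seed and all observations up to the end of $W$. Enlarge it by recording $\xi_{i,t}$ for every $t\in W$ and every $i\in\mathbb S_t\cup S_{I_t}$. The learner does not use the additional entries. Let $\nu'_i\ge\nu_i$ be the number of signs of kernel $i$ recorded during $W$.

The set of signs recorded at time $t$ is determined before time $t$. Under $\mathbb P_0$, we may therefore generate the $l$-th recorded sign of kernel $i$ in $W$ as $\zeta_{i,l}$. Here $\zeta$ is an array of independent uniform signs, independent of the seed, the labels and the earlier data. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the enlarged transcript is $\Pi_i(\nu'_i)$. Consequently,

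$$
\frac1N\sum_i\mathbb P_i(\nu_i\le m/2)\ge\mathbb E_0\Big[\frac1N\sum_{i:\,\nu'_i\le m/2}\Pi_i(\nu'_i)\Big].\tag{12}
$$

Let $X$ be the set of kernels that receive a new incoming edge during $W$. If $i\notin X$ and $t\in W$, then $i\in\mathbb S_t$ implies $i\in S_{I_t}$. For such $i$,

$$
\nu'_i=|\{t\in W:i\in S_{I_t}\}|.
$$

Given the seed and the history before $W$, the event of Lemma 3 has probability at least $3/4$. With probability at least $1/4$, it occurs together with $|X|\le N/\lambda$. Since Lemma 3 is uniform over node sequences and over $X$, the right side of (12) is at least $1/48$.

Thus some $i$ has $\mathbb P_i(\nu_i\le m/2)\ge1/48$. This gives $m-\mathbb E_i\nu_i\ge m/96$, and (11) completes the proof. ∎

It remains to obtain each of the three terms of $\Gamma$.

**The constant term.** This is the usual argument for limited advice. Take $W=[T]$ and $\epsilon^2=K/(8T)$, and choose $i$ with $\mathbb E_0\nu_i\le T/K$. On the learner's transcript,

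$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\ln(1-\epsilon^2)\,\mathbb E_0\nu_i\le\epsilon^2T/K=1/8.
$$

Pinsker's inequality gives $\mathbb E_i\nu_i\le T/K+T/4\le T/2$. By (11), the regret is at least $\frac14\sqrt{KT/8}$.

**The refinement term.** Suppose that $M\ge\lambda_0$ and $R+1\le\ln M$. Take $2(R+1)$ disjoint intervals of length

$$
m=\Big\lfloor\frac T{2(R+1)}\Big\rfloor\ge\frac T{4(R+1)}.
$$

On every run, at most $R$ of them contain a refinement. Hence one of them contains no refinement with $\mathbb P_0$-probability at least $1/2$. Since $T\ge N$, we have $K\ln M/(8m)\le\ln^2M/(2M)<1$. Lemma 8 with $\lambda=M$ gives regret $\Omega(\sqrt{KT\ln M/(R+1)})$.

**The edge term.** Suppose that $\Lambda\ge\lambda_0$. Then $B\le N/\Lambda$, and $K\ln\Lambda/(8T)\le\ln M/(8M)<1$. Lemma 8 with $W=[T]$ and $\lambda=\Lambda$ gives regret $\Omega(\sqrt{KT\ln\Lambda})$.

If the supposition in either of the last two cases fails, the corresponding term of $\Gamma$ is at most $\ln\lambda_0$, and the first case covers it. Taking the largest of the bounds gives $\mathrm{Reg}_T\ge c\sqrt{KT\Gamma}$. ∎

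Finally, consider the classical bandit problem on a fixed graph with self-loops, and give arm $i$ the loss $(1-\xi_{i,t})/2$. Playing arm $I_t$ amounts to predicting the observed feature $y_t\xi_{I_t,t}$, and the comparator in (11) is arm $i$. The case $R=B=0$ therefore proves the bound for fixed graphs stated in Section 4.
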